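# $\mathcal H_2$ model reduction for diffusively coupled second-order networks with the optimal number of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of requiring a reduced model to be a diffusively coupled second-order network. A rank-constrained linear matrix inequality is shown to be necessary for an $m$-node network with $\mathcal H_2$ error below $\gamma$. For a system with $p$ inputs and $q$ outputs, it is sufficient for a network with $m+\lfloor p/2\rfloor+\lfloor q/2\rfloor$ nodes. This number cannot be lowered when $m>\lfloor p/2\rfloor+\lfloor q/2\rfloor$. For one input and one output, the condition is therefore necessary and sufficient, and the reduced graph can be any prescribed connected graph. In that case, two semidefinite programs yield an $m$-node network whose error is within a factor $6\sqrt m$ of the global optimum. Proportional damping is not assumed, and an example shows that retaining it can increase the error by an arbitrarily large factor.

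**Keywords:** Second-order networks, diffusive coupling, $\mathcal H_2$ model reduction, linear matrix inequality, network realization

## 1. Introduction

Mechanical structures, linearized power grids and many circuits obey second-order equations in which damping and stiffness are graph Laplacians plus nonnegative diagonal terms. A reduced model keeps this interpretation only if it is again such a network. This raises two questions: how much accuracy does the requirement cost, and how can a nearly optimal network be found?

Clustering preserves the network form [2,3], but the error depends on a partition that is difficult to optimize. The recent interface-preserving approach to first-order networks also selects its reductions heuristically [4]. For symmetric second-order systems, there are passivity-based balancing for collocated inputs and outputs [5], local optimization methods [6,7], and necessary $\mathcal H_2$ optimality conditions [8]. These do not impose diffusive couplings.

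The closest work is that of Yu, Cheng, Scherpen and Xiong [1]. Their main theorem gives a rank-constrained linear matrix inequality (LMI) as a sufficient condition for an $\mathcal H_2$ error bound. A network is then reconstructed under the assumption of proportional damping. They give no converse and no comparison with the global optimum. This paper improves their theorem in three ways.

- Theorem 1 gives a condition that is necessary and sufficient for one input and one output. For several inputs or outputs, it determines the exact number of additional nodes required.
- The error level certified by the constraints of [1] for $r$ nodes is reached with about $(r+p+q)/2$ nodes, for arbitrary positive definite damping (Corollary 1).
- A convex procedure has a guarantee relative to the globally optimal network (Theorem 3).

Several ingredients come from earlier work. Eliminating the reduced state matrix from an LMI is standard [13,14]. Conversion to second-order form, without symmetry or sign constraints, is studied in [9,10]. Orthogonal transformations are used to seek network form in [1,11]. Perturbation of a diagonal system is used in [12] to realize prescribed real eigenvalues on prescribed graphs. Lemmas 1 and 2 are auxiliary facts about unstructured models, for which no novelty is claimed. The first is a state-space relative of Hankel-norm approximation [15] and its $\mathcal H_2$ analogue [16,17].

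Section 2 formulates the problem. Section 3 contains the reduction and reconstruction results, Section 4 gives an example, and Section 5 concludes. Theorem 1 is proved in Appendix A.

*Notation:* We write $\mathsf{sym}(A)=A+A^\top$, and $e_i$ and $\mathbf 1$ denote the $i$th unit vector and the all-ones vector. The eigenvalues of a symmetric matrix $S$ are $\mu_1(S)\le\mu_2(S)\le\cdots$. The Euclidean norm is $|\cdot|$. Norms, limits and closures of transfer functions refer to $\mathcal H_2$ unless stated otherwise.

## 2. Preliminaries & problem formulation

Consider the system
$$\Sigma:\quad \ddot x+D\dot x+Kx=Fu,\qquad y=Hx, \tag{1}$$
with symmetric positive definite $D,K\in\mathbb R^{n\times n}$, and with $F\in\mathbb R^{n\times p}$ and $H\in\mathbb R^{q\times n}$. Its transfer function $\eta(s)=H(s^2I+sD+K)^{-1}F$ is asymptotically stable. Let $(A,B,C)$ be any realization of $\eta$ with $A\in\mathbb R^{N\times N}$ Hurwitz, and let $Q$ solve $\mathsf{sym}(QA)+C^\top C=0$.

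As in [1], a system (1) is a *network* if $D$ and $K$ are diagonally dominant with nonpositive off-diagonal entries. Its graph has an edge $\{i,j\}$ when $D_{ij}\ne0$ or $K_{ij}\ne0$. The damping is *proportional* if $D=\alpha I+\beta K$ with $\alpha,\beta>0$.

Three classes of $q\times p$ transfer functions are used.

- $\mathcal M_k$ consists of the functions $\hat C(sI-\hat A)^{-1}\hat B$ with real matrices and $\hat A$ Hurwitz of order at most $k$.
- $\mathcal M_k^0$ consists of the members of $\mathcal M_k$ with $\hat C\hat B=0$, that is, those that are $O(s^{-2})$ at infinity.
- $\mathcal N_r$ consists of the transfer functions of $r$-node networks.

The *error* of a model $\hat\eta$ is $\|\eta-\hat\eta\|$. Its infima over $\mathcal M_k$ and $\mathcal N_r$ are denoted by $E_k$ and $\mathcal E_r$. Since $\mathcal N_r\subset\mathcal M^0_{2r}$, we have $E_{2r}\le\mathcal E_r$. We often use that a transfer function depends continuously, in $\mathcal H_2$, on a realization with Hurwitz state matrix.

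**Example 1.** Every $\hat\eta\in\mathcal M_k^0$ is a limit of proportionally damped networks of growing size. Indeed, $D=I+K$ gives the transfer function $(s+1)^{-1}H(sI+K)^{-1}F$. Decaying real exponentials span a dense subspace of $L_2(0,\infty)$. Hence $(s+1)\hat\eta$ is a limit of functions $H(sI+K)^{-1}F$ with positive diagonal $K$. Multiplication by $(s+1)^{-1}$ is continuous, and adding a small Laplacian to $K$ makes the graph connected.

**Problem 1** ([1]). Given $\Sigma$ and $r<n$, find an $r$-node network whose error is as close to $\mathcal E_r$ as possible.

For an integer $m\ge1$, put
$$a=\min\{\lfloor q/2\rfloor,m\},\qquad b=\min\{\lfloor p/2\rfloor,m\},\qquad \sigma=a+b. \tag{2}$$

## 3. Main results

The method has two steps. A first-order model is obtained from matrix inequalities, and it is then converted into a network with an arbitrarily small change in its transfer function.

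### 3.1 Model reduction by matrix inequalities and convex optimization

We begin with models that carry no structure.

**Lemma 1.** $E_k<\gamma$ if and only if there is a symmetric $S$ such that $\mathsf{sym}(SA)\le0$, $\operatorname{tr}(B^\top SB)<\gamma^2$, and $Q-S$ has at most $k$ positive eigenvalues.

*Proof.* Suppose a model in $\mathcal M_k$ has error below $\gamma$. Let $\mathcal K\subset L_2(0,\infty)$ be the space of its free responses $\hat Ce^{\hat At}\hat x$, and define $S_{\mathcal K}$ by
$$x^\top S_{\mathcal K}x=\operatorname{dist}^2(Ce^{At}x,\mathcal K). \tag{3}$$
Left shifts are contractions that preserve $\mathcal K$. So (3) is nonincreasing along $\dot x=Ax$, which means $\mathsf{sym}(S_{\mathcal K}A)\le0$. The form $x^\top(Q-S_{\mathcal K})x$ is the squared norm of the projection onto $\mathcal K$, so it has rank at most $k$. Applying (3) to the columns of $B$ gives the trace bound.

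Conversely, add to $S$ a small positive multiple of the solution $S_0>0$ of $\mathsf{sym}(S_0A)=-I$. The hypotheses persist, and we may assume that $\mathsf{sym}(SA)=-R^\top R<0$ and that $\Delta=Q-S$ is invertible. With $L=\Delta^{-1}R^\top$ and $\tilde A=A-LR$,
$$\mathsf{sym}(\Delta\tilde A)=-C^\top C-R^\top R<0. \tag{4}$$
By the inertia theorem [18], $\tilde A$ has no imaginary eigenvalues, and it has as many stable eigenvalues as $\Delta$ has positive ones.

For real $\omega$ and $x=(\mathrm i\omega I-\tilde A)^{-1}Lu$, identity (4) gives
$$|Cx|^2=2\operatorname{Re}(u^*Rx)-|Rx|^2\le|u|^2.$$
Put $\tilde\eta=C(sI-\tilde A)^{-1}B$. Then
$$\eta-\tilde\eta=C(sI-\tilde A)^{-1}L\cdot R(sI-A)^{-1}B,$$
so the squared $L_2$ norm of $\eta-\tilde\eta$ on the imaginary axis is at most $\|R(sI-A)^{-1}B\|^2=\operatorname{tr}(B^\top SB)$. The antistable part of $\tilde\eta$ is orthogonal to $\mathcal H_2$. Its stable part therefore lies in $\mathcal M_k$ and has error below $\gamma$. ∎

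The next theorem is the main result.

**Theorem 1.** Let $m\ge1$ and $\gamma>0$. Consider the following constraints on $Y\in\mathbb R^{q\times N}$ and symmetric matrices $S,X\in\mathbb R^{N\times N}$, $W\in\mathbb R^{p\times p}$, $\Theta\in\mathbb R^{q\times q}$:
$$\operatorname{tr}(B^\top SB+W)<\gamma^2, \tag{5a}$$
$$\mathsf{sym}((S+X)A)+C^\top C<0, \tag{5b}$$
$$\mathsf{sym}(SA)+(C-Y)^\top(C-Y)<0, \tag{5c}$$
$$\begin{bmatrix}W&B^\top Y^\top\\ YB&\Theta\end{bmatrix}\ge0,\qquad Z=\begin{bmatrix}X&Y^\top\\ Y&\Theta\end{bmatrix}\ge0,\qquad \operatorname{rank}Z\le2m. \tag{5d}$$

**(a)** If an $m$-node network, or any other member of $\mathcal M_{2m}^0$, has error below $\gamma$, then (5) is feasible.

**(b)** If (5) is feasible, then a network with $m+\sigma$ nodes has error below $\gamma$. If $p=q=1$, then $\sigma=0$, and the graph of this network can be any prescribed connected graph on $m$ nodes.

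**(c)** The number $m+\sigma$ is optimal for all $p,q$ and all $m>\lfloor p/2\rfloor+\lfloor q/2\rfloor$. More precisely, for every $\rho\ge1$ there are a proportionally damped network $\Sigma$ and a $\gamma>0$ such that (5) is feasible, while every system (1) of dimension less than $m+\sigma$ has error greater than $\rho\gamma$.

The proof is in Appendix A. For $p=q=1$, the theorem says that (5) is feasible exactly when $\mathcal E_m<\gamma$. It also shows that a path, a star and a complete graph all have the same infimal error. The lower bound in (c) uses only symmetry and definiteness. Thus the sign and dominance conditions of a network add nothing to the worst-case node count.

We next compare with [1, Theorem 1], whose scalar bounds a trace and so corresponds to a squared error.

**Corollary 1.** Suppose the constraints of [1, Theorem 1] are feasible with reduced dimension $r$ and scalar $\gamma_0$. Then a network with at most $\lceil r/2\rceil+\lfloor p/2\rfloor+\lfloor q/2\rfloor+2$ nodes has squared error below $\gamma_0$. If $p=q=1$, then $\lfloor r/2\rfloor+1$ nodes suffice.

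*Proof.* Use the realization with state $(x,\dot x)$, and let $P$ be its controllability Gramian. The constraints of [1] provide a symmetric $P_1$ and an $X_0\ge0$ of rank at most $r$ such that, with $S=P_1-\mathsf{blkdiag}(2X_0,0)$,
$$\mathsf{sym}(AP_1)+BB^\top<0,\qquad \mathsf{sym}(AS)<0,\qquad \operatorname{tr}(CSC^\top)<\gamma_0.$$
The first inequality gives $P_1>P$, so $P-S$ has at most $r$ positive eigenvalues. Lemma 1, applied to $\eta^\top$, gives $E_r^2<\gamma_0$. Now use Theorem 2(b) below with $m=\lceil r/2\rceil$. For $p=q=1$, multiply the order-$r$ model by $\lambda/(s+\lambda)$ with $\lambda$ large. The product lies in $\mathcal M^0_{r+1}$, and Theorem 2(a) applies. ∎

**Remark 1.** In the arXiv version of [1], the bound is attached to the model projected with the basis $\hat P_{21}\hat P_{31}^{-1}$. The substitution $(\hat P_{21},\hat P_{31})\mapsto(t\hat P_{21},t^2\hat P_{31})$ preserves all constraints there, while the projected transfer function tends to zero at every $s\ne0$ as $t\to\infty$. Feasibility alone therefore cannot certify an error below $\|\eta\|$ for that model. Corollary 1 uses only the constraints.

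The rank condition in (5) is not convex. For computation, take a minimal realization with $Q=I$ and define, for $0\le k<N$,
$$v_k=\max_{S\in\mathcal F}\sum_{i=1}^{k+1}\mu_i(S),\qquad \mathcal F=\{S=S^\top:\ \mathsf{sym}(SA)\le0,\ \operatorname{tr}(B^\top SB)\le1\}. \tag{6}$$
This is a semidefinite program, since the eigenvalue sum is the maximum of $(k+1)t-\operatorname{tr}M$ subject to $M\ge0$ and $M+S\ge tI$ [19].

All members of $\mathcal F$ are positive semidefinite, and $I/\|\eta\|^2\in\mathcal F$. The set is compact because $\operatorname{tr}(B^\top SB)=-\operatorname{tr}(\mathsf{sym}(SA)P)$, where the controllability Gramian $P$ is positive definite. Let $S_k$ be a maximizer, and put $\gamma_k=\mu_{k+1}(S_k)^{-1/2}$.

**Lemma 2.** For $0\le\ell\le k<N$ and $k\geq1$,
$$E_k\le\gamma_k,\qquad (k+1-\ell)E_\ell^{-2}\le v_k\le(k+1)\gamma_k^{-2},\qquad v_k\le v_{k-1}+\gamma_k^{-2}.$$

*Proof.* The matrix $\gamma_k^2S_k$ satisfies the conditions of Lemma 1 for every $\gamma>\gamma_k$, which gives the first inequality. For $\gamma>E_\ell$, Lemma 1 gives $S$ with $S/\gamma^2\in\mathcal F$ and $\mu_{\ell+1}(S)\ge1$. Hence $v_k\ge(k+1-\ell)\gamma^{-2}$. The two upper bounds follow by evaluating (6) at $S_k$. ∎

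If $N\le2m$, then $\eta\in\mathcal M^0_{2m}$ and Theorem 2(a) applies to $\eta$ itself. Otherwise we use the following procedure.

**Algorithm 1.** *Input:* $\Sigma$, an integer $m\geq1$ with $2m<N$, and $0<\delta\le0.04$. If $p=q=1$, a connected graph on $m$ nodes is also given.

1. Solve (6) for $k=2m$ and, if $p=q=1$, for $k=2m-1$. Apply the construction of Lemma 1 to $\gamma_k^2S_k$ to obtain $\hat\eta_k\in\mathcal M_k$ with error below $(1+\delta)\gamma_k$.
2. If $(p,q)\ne(1,1)$, convert $\hat\eta_{2m}$ into a network by Theorem 2(b), keeping the error below $(1+\delta)\gamma_{2m}$, and stop.
3. If $p=q=1$, form two candidates in $\mathcal M^0_{2m}$.
   - The first is $\lambda\hat\eta_{2m-1}/(s+\lambda)$, with $\lambda$ so large that its error is below $(1+\delta)\gamma_{2m-1}$.
   - The second is the least-squares fit of $\eta$ by $\pi/\chi$ with $\deg\pi\le2m-2$, where $\chi$ is a monic Hurwitz denominator of degree $2m$ for $\hat\eta_{2m}$.
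4. Convert the better candidate into a network by Theorem 2(a), increasing its error by a factor of at most $1+\delta$.

### 3.2 Realization by diffusive couplings

The following theorem converts a first-order model, obtained by any method, into a network.

**Theorem 2.** Let $m\ge1$, and let $\sigma$ be given by (2).

**(a)** $\mathcal M^0_{2m}\subset\overline{\mathcal N_{m+\sigma}}$. If $p=q=1$, the approximating networks can have any prescribed connected graph on $m$ nodes.

**(b)** $\mathcal M_{2m}\subset\overline{\mathcal N_{m+\sigma+2}}$.

Most of the proof rests on a rank criterion.

**Lemma 3.** Let $\bar A\in\mathbb R^{2r\times2r}$ be Hurwitz and block upper triangular, with $2\times2$ diagonal blocks whose characteristic polynomials are $s^2+d_is+\kappa_i$. Let $\bar C\bar B=0$, and assume that

(i) for each $i\le r$, the first $2i$ columns of $\bar C$ have rank at most $i$, and so do the last $2i$ rows of $\bar B$;

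(ii) some index $h$ satisfies $d_h<d_i$ and $\kappa_h<\kappa_i$ for all $i\ne h$.

Then $\bar C(sI-\bar A)^{-1}\bar B\in\overline{\mathcal N_r}$.

*Proof. Step 1: a velocity subspace.* Let $\mathcal U_i$ be the span of the first $2i$ unit vectors. Define $\mathcal V_i\subset\mathcal U_i\cap\ker\bar C$ recursively, starting from $\mathcal V_0=\{0\}$. Take $\mathcal V_{i-1}+(\operatorname{im}\bar B\cap\mathcal U_i)$, and enlarge it to dimension $i$ if its dimension is smaller. This is possible because (i) gives $\dim(\mathcal U_i\cap\ker\bar C)\ge i$.

Let $j$ be the last index with $\dim\mathcal V_j=j$. No enlargement occurs after $j$, so $\mathcal V_r=\mathcal V_j+\operatorname{im}\bar B$. Since $\mathcal V_j$ contains $\operatorname{im}\bar B\cap\mathcal U_j$, condition (i) gives $\dim\mathcal V_r\le j+(r-j)$. Thus $\mathcal V_r$ has a basis $z_1,\dots,z_r$ with $z_i\in\mathcal U_i$, and $\operatorname{im}\bar B\subset\mathcal V_r\subset\ker\bar C$.

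Perturb each $z_i$ within $\mathcal U_i$ so that $z_i\notin\mathcal U_{i-1}$. Replace $\bar B,\bar C$ by $\Pi\bar B,\bar C(I-\Pi)$, where $\Pi$ is the orthogonal projector onto the new span. These changes can be arbitrarily small.

*Step 2: a triangular second-order form.* Choose $w_i$ with $\mathcal U_i=\mathcal U_{i-1}\oplus\operatorname{span}\{w_i,z_i\}$. In the basis $w_1,\dots,w_r,z_1,\dots,z_r$, the system reads
$$\dot x=A_{11}x+A_{12}v,\qquad \dot v=A_{21}x+A_{22}v+B_2u,\qquad y=C_1x,$$
where all four $A_{ij}$ are upper triangular. Perturb the diagonal of $A_{12}$ to make it invertible, preserving stability and (ii). Eliminating $v$ gives a second-order system with
$$D_0=-A_{11}-A_{12}A_{22}A_{12}^{-1},\qquad K_0=A_{12}A_{22}A_{12}^{-1}A_{11}-A_{12}A_{21},$$
and with $F_0=A_{12}B_2$, $H_0=C_1$. The matrices $D_0$ and $K_0$ are upper triangular, with diagonal entries $d_i>0$ and $\kappa_i>0$.

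*Step 3: symmetry.* Let $D_\varepsilon$ and $K_\varepsilon$ be the symmetric matrices with entries $\varepsilon^{j-i}(D_0)_{ij}$ and $\varepsilon^{j-i}(K_0)_{ij}$ for $i\le j$. With $T=\mathsf{diag}(\varepsilon,\dots,\varepsilon^r)$, we have $TD_\varepsilon T^{-1}\to D_0$ and $TK_\varepsilon T^{-1}\to K_0$ as $\varepsilon\to0$. The transfer function of $(D_\varepsilon,K_\varepsilon,T^{-1}F_0,H_0T)$ therefore converges to that of Step 2. At the same time, $D_\varepsilon\to\mathsf{diag}(d_i)$ and $K_\varepsilon\to\mathsf{diag}(\kappa_i)$.

*Step 4: signs.* Let $O=\exp(\theta(e_h\mathbf 1^\top-\mathbf 1e_h^\top))$, which is orthogonal. For $\Lambda=\mathsf{diag}(\lambda_i)$ and distinct $i,j\ne h$, expansion in $\theta$ gives
$$(O^\top\Lambda O)_{hi}=\theta(\lambda_h-\lambda_i)+o(\theta),\qquad (O^\top\Lambda O)_{ij}=\tfrac12\theta^2(2\lambda_h-\lambda_i-\lambda_j)+o(\theta^2).$$
By (ii), one small $\theta>0$ makes all off-diagonal entries of both $O^\top\mathsf{diag}(d_i)O$ and $O^\top\mathsf{diag}(\kappa_i)O$ strictly negative. For small $\theta$, both matrices are also strictly diagonally dominant with positive diagonals. These conditions are open. Hence, for small $\varepsilon$,
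$$(O^\top D_\varepsilon O,\ O^\top K_\varepsilon O,\ O^\top T^{-1}F_0,\ H_0TO)$$
is a network, and it has the transfer function of Step 3. ∎

*Proof of Theorem 2. Part (a) for $p=q=1$.* Write the model as $\hat\eta=\pi/(\chi_1\cdots\chi_m)$, with $\deg\pi\le2m-2$ and Hurwitz factors $\chi_i=s^2+d_is+\kappa_i$. After a small perturbation, the $\chi_i$ are pairwise coprime and the $d_i$ are distinct.

Choose a spanning tree $\mathcal T$ of the prescribed graph. We claim that there are real coefficients with
$$\hat\eta=\sum_{i=1}^m\frac{c_i}{\chi_i}+\sum_{\{i,j\}\in\mathcal T}\frac{c_{ij}}{\chi_i\chi_j}. \tag{7}$$
There are $2m-1$ terms, which is the dimension of the space of numerators, so it suffices to prove linear independence. Suppose the right side vanishes, and let $j$ be a leaf with neighbor $i$. Then $\chi_j$ divides $c_j\chi_i+c_{ij}$, so $c_j\chi_i+c_{ij}=c_j\chi_j$. Since $d_i\ne d_j$, we get $c_j=c_{ij}=0$. Removing leaves in turn proves the claim.

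As $\mathcal T$ is a tree, there are signs $\varsigma_i=\pm1$ with $\varsigma_i\varsigma_jc_{ij}\ge0$ on every edge. There is also a bipartition $\mathcal I\cup\mathcal J$ of its nodes. Let $\Omega$ be symmetric with entries $|c_{ij}|$ on the edges of $\mathcal T$ and zeros elsewhere. Set $D_r=\mathsf{diag}(d_i)$, $K_r=\mathsf{diag}(\kappa_i)-\varepsilon\Omega$, and
$$\big((F_r)_i,(H_r)_i\big)=\begin{cases}(\varsigma_i,\ \varsigma_ic_i),&i\in\mathcal I,\\ (\varepsilon\varsigma_ic_i,\ \varsigma_i/\varepsilon),&i\in\mathcal J.\end{cases} \tag{8}$$
For small $\varepsilon>0$ this is a network. With $x_j=\varepsilon\xi_j$ for $j\in\mathcal J$, its equations are
$$\chi_ix_i=\varsigma_iu+\varepsilon^2\sum_{j\in\mathcal J}\Omega_{ij}\xi_j,\qquad \chi_j\xi_j=\varsigma_jc_ju+\sum_{i\in\mathcal I}\Omega_{ij}x_i,$$
and $y=\sum_{i\in\mathcal I}\varsigma_ic_ix_i+\sum_{j\in\mathcal J}\varsigma_j\xi_j$. At $\varepsilon=0$ these equations are stable and have transfer function (7), which proves convergence. Adding a sufficiently small multiple of the Laplacian of the prescribed graph to $K_r$ produces exactly that graph.

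*Part (a) for $(p,q)\ne(1,1)$.* Take a realization $(\hat A,\hat B,\hat C)$ of order $2m$. Put $\hat A$ in real Schur form with the real eigenvalues adjacent, and partition it into $2\times2$ blocks. By (2),
$$\operatorname{rank}\hat C\le2a+1,\qquad \operatorname{rank}\hat B\le2b+1.$$
Call a decoupled stable $2\times2$ block with zero input and output matrices *idle*. Place $a$ idle blocks before the realization and $b$ after it.

For $i\le2a$, at most $2\max\{i-a,0\}\le i$ of the first $2i$ output columns are nonzero. For $i>2a$, their rank is at most $2a+1\le i$. The input rows are treated in the same way, so condition (i) of Lemma 3 holds. Since $\sigma\ge1$, there is an idle block, and choosing its coefficients small ensures (ii).

*Part (b).* Use the same Schur form. List in order the columns of $\hat C$ that are independent of their predecessors, and pad with zeros to obtain $C_f\in\mathbb R^{q\times(2a+2)}$. Then $\hat C=C_fJ$ for some $J$. For $j\le a$, the first $2j$ columns of $\hat C$ lie in the span of the first $2j$ columns of $C_f$.

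Add the system $(-\lambda I_{2a+2},-J\hat B,C_f)$ in parallel. This makes the product of the output and input matrices zero. It changes the transfer function by $-\hat C\hat B/(s+\lambda)$, which tends to zero as $\lambda\to\infty$.

Denote the new $2\times2$ blocks by $f_1,\dots,f_{a+1}$ and the Schur blocks by $g_1,\dots,g_m$. Use the order
$$\text{one idle block},\ \ f_1,g_1,\dots,f_a,g_a,\ \ f_{a+1},\ \ g_{a+1},\dots,g_m,\ \ b\text{ idle blocks}.$$
For $i\le2a+2$, the first $2i$ output columns have rank at most $2\lfloor i/2\rfloor$. For larger $i$, their rank is at most $2a+1$. The input matrix still has rank at most $2b+1$, so its condition follows as in (a). The first idle block provides (ii). Lemma 3 now applies with $r=m+\sigma+2$. ∎

The error of the complete procedure can now be bounded.

**Theorem 3.** If $p=q=1$, Algorithm 1 returns an $m$-node network on the prescribed graph with error at most $6\sqrt m\,\mathcal E_m$. Otherwise, it returns a network with $m+\sigma+2$ nodes and error at most
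$$(1+\delta)\min_{1\le\ell\le m}\sqrt{\frac{2m+1}{2(m-\ell)+1}}\ \mathcal E_\ell .$$

*Proof.* The second statement follows from Lemma 2 and $E_{2\ell}\le\mathcal E_\ell$.

Let $p=q=1$, $k=2m$ and $\mathcal E=\mathcal E_m$. By Lemma 2, $\mathcal E\ge E_k\geq v_k^{-1/2}>0$. Since $5(1+\delta)^2<6$, it suffices to show that one candidate has error at most $5(1+\delta)\sqrt m\,\mathcal E$.

If $v_{k-1}\ge\frac2{25}\mathcal E^{-2}$, then $\gamma_{k-1}^2\le k/v_{k-1}\le25m\mathcal E^2$, and the first candidate suffices. Assume from now on that $v_{k-1}<\frac2{25}\mathcal E^{-2}$. Lemma 2 gives
$$\gamma_k^{-2}\ge v_k-v_{k-1}>\tfrac{23}{25}\mathcal E^{-2},$$
so $\hat\eta_k$ has error below $e:=1.09\,\mathcal E$.

Let $\chi_1=\chi$ be the denominator used in the algorithm. Let $\chi_2$ be the characteristic polynomial of an $m$-node network with error below $e$. Let $\mathcal K_i$ be the $k$-dimensional space of impulse responses of strictly proper functions with denominator $\chi_i$, and let $P_i$ be the orthogonal projector onto it.

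Choose an observable pair $(c_i,A_i)$ with characteristic polynomial $\chi_i$ and observability Gramian $I$. The entries of $c_ie^{A_it}$ form an orthonormal basis of $\mathcal K_i$. Evaluation at $t=0$ therefore has squared norm
$$\tau_i=|c_i|^2=-2\operatorname{tr}A_i$$
on $\mathcal K_i$. By the same argument, it has squared norm $\tau_1+\tau_2$ on the space belonging to $\chi_1\chi_2$.

Let $G$ be the cross Gram matrix of the two bases, and let $\varrho$ be its least singular value. The nonzero eigenvalues of $P_1+P_2$ are those of $\left[\begin{smallmatrix}I&G\\G^\top&I\end{smallmatrix}\right]$, so at most $k-1$ of them exceed $1+\varrho$. Since $Q=I$, the matrix $S=S_{\mathcal K_1}+S_{\mathcal K_2}$ from (3) is a compression of $2I-P_1-P_2$. Hence $\mu_k(S)\ge1-\varrho$. Moreover $S/(2e^2)\in\mathcal F$, so
$$1-\varrho\le2e^2v_{k-1}<\tfrac15 .$$
In particular, $G$ is invertible. It satisfies $A_1^\top G+GA_2+c_1^\top c_2=0$. Multiplying by $G^{-1}$ and taking traces gives
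$$\tfrac12(\tau_1+\tau_2)=c_2G^{-1}c_1^\top<\tfrac54\sqrt{\tau_1\tau_2},$$
and thus $\tau_2<4\tau_1$.

Let $g$ and $g_2$ be the impulse responses of $\eta$ and of the chosen network, and put $g_1=P_1g$. Then $g_2(0)=0$ and $\|g_1-g_2\|<2e$, so $g_1(0)^2\le4e^2(\tau_1+\tau_2)<20e^2\tau_1$. The second candidate is the projection of $g$ onto the functions in $\mathcal K_1$ that vanish at $0$. Its squared error is
$$\|g-g_1\|^2+g_1(0)^2/\tau_1<21e^2<25\,\mathcal E^2. \qquad ∎$$

**Remark 2.** The constructions use weak couplings and large entries in $F_r$ and $H_r$. No bound on their conditioning is claimed, but the error for any choice of the small parameters can be checked with one Lyapunov equation. As in [1], the reduced nodes are not clusters of original nodes. For several inputs or outputs, Lemma 3 produces a complete graph, and Theorem 3 compares the result with optimal networks having fewer nodes.

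## 4. Illustrative example

Let $\chi_1=s^2+s+1$ and $\chi_2=s^2+2s+2$, and consider
$$\hat\eta=\frac{s}{\chi_1\chi_2}=\frac1{\chi_1}-\frac1{\chi_2}-\frac1{\chi_1\chi_2}.$$
For $0<\varepsilon<1$, formula (8) gives the network
$$D_r=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad K_r=\begin{bmatrix}1&-\varepsilon\\-\varepsilon&2\end{bmatrix},\quad F_r=\begin{bmatrix}1\\ \varepsilon\end{bmatrix},\quad H_r=\begin{bmatrix}1&-1/\varepsilon\end{bmatrix}.$$
Its transfer function is $(s+\varepsilon^2)/(\chi_1\chi_2-\varepsilon^2)$, at distance $O(\varepsilon^2)$ from $\hat\eta$.

In contrast, $\hat\eta$ has a positive distance $d$ from the set of all proportionally damped two-node models. To see this, note that such a model has the form $\pi/(\tilde\chi_1\tilde\chi_2)$, with real monic quadratics $\tilde\chi_i$ and $\pi\in\operatorname{span}\{\tilde\chi_1,\tilde\chi_2\}$.

Suppose a sequence of these models converged to $\hat\eta$. Scale each numerator–denominator pair to unit coefficient norm and pass to a limit $(\pi_*,\chi_*)\neq(0,0)$. Then $\pi_*=\hat\eta\chi_*$, so $\chi_*$ is a nonzero constant multiple of $\chi_1\chi_2$. All four roots are nonreal. Hence, along a subsequence and after relabeling, $\tilde\chi_i\to\chi_i$ and $\pi\to s$. This gives $s\in\operatorname{span}\{\chi_1,\chi_2\}$, which is false.

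By Example 1, for each $\zeta>0$ there is a proportionally damped network $\Sigma$ within $\zeta$ of $\hat\eta$. For this network $\mathcal E_2\le\zeta$, whereas every proportionally damped two-node model has error at least $d-\zeta$. The restriction to proportionally damped reduced networks in [1] can therefore cost an unbounded factor, even for the original systems considered there.

## 5. Conclusion

For one input and one output, the optimal $\mathcal H_2$ error of a diffusively coupled second-order network is characterized exactly by a rank-constrained LMI. It is the same for all connected graphs on $m$ nodes, and convex optimization approaches it within a factor $6\sqrt m$. For $p$ inputs and $q$ outputs, $\lfloor p/2\rfloor+\lfloor q/2\rfloor$ additional nodes suffice, and they are necessary in the worst case once $m$ exceeds this number.

## Appendix A. Proof of Theorem 1

### A.1 Parts (a) and (b)

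For $T\in\mathbb R^{2m\times N}$, put $V(x,\hat x)=x^\top Sx+|\hat x-Tx|^2$. Along $\dot x=Ax$ and $\dot{\hat x}=\hat A\hat x$,
$$\dot V+|Cx-\hat C\hat x|^2=\Psi(x,\hat x)+2(\hat x-Tx)^\top\hat A\hat x, \tag{A.1}$$
where
$$\Psi=2x^\top SAx-2(\hat x-Tx)^\top TAx+|Cx-\hat C\hat x|^2.$$
The projection lemma [14] states that $\Psi+\mathsf{sym}(U_1^\top\hat AU_2)<0$ is solvable for $\hat A$ if and only if $\Psi$ is negative definite on $\ker U_1$ and on $\ker U_2$. Here the two kernels are $\{\hat x=0\}$ and $\{\hat x=Tx\}$. With
$$X=T^\top T,\qquad Y=\hat CT,\qquad \Theta=\hat C\hat C^\top, \tag{A.2}$$
the two conditions are exactly (5b) and (5c).

For (a), take a stable realization of order $2m$ with $\hat C\hat B=0$ and error below $\gamma$. Slightly enlarge the observability Gramian of the error system. This gives a positive definite form $V$ for which the left side of (A.1) is negative definite and $\sum_iV(Be_i,\hat Be_i)<\gamma^2$. After a change of the coordinates $\hat x$, the form $V$ has the shape above.

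Define $X,Y,\Theta$ by (A.2), and put $J=TB-\hat B$ and $W=J^\top J$. Then (5a)–(5c) hold. Since $YB=\hat CJ$, the matrices in (5d) are the Gram matrices of $[J\ \ \hat C^\top]$ and $[T\ \ \hat C^\top]$, so (5d) holds too.

For (b), factor $Z$ as in (A.2), and choose $\hat A$ that makes (A.1) negative definite. By (5c), $S>0$. Thus $V$ is positive definite and $\hat A$ is Hurwitz. With $\Theta^+$ the pseudoinverse, set
$$\hat B=TB-\hat C^\top\Theta^+YB.$$
Since $\operatorname{im}Y\subset\operatorname{im}\Theta$, we have $\hat C\hat B=0$. Integrating (A.1) and using (5d) bounds the squared error by
$$\sum_iV(Be_i,\hat Be_i)=\operatorname{tr}\big(B^\top SB+B^\top Y^\top\Theta^+YB\big)\le\operatorname{tr}(B^\top SB+W)<\gamma^2.$$
Theorem 2(a) completes the proof of (b).

### A.2 Part (c)

Here $a=\lfloor q/2\rfloor$, $b=\lfloor p/2\rfloor$ and $m>a+b$. Define
$$\psi(s)=\frac{[1,s,\dots,s^{q-1}]^\top[1,s,\dots,s^{p-1}]}{\prod_{j=1}^m(s^2+j^2)}.$$
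Its $2m$ poles are simple with residues of rank one, and $p+q-2\le2m-2$. Hence $\psi(s+\zeta)\in\mathcal M^0_{2m}$ for every $\zeta>0$.

**Claim.** If transfer functions $\eta_\nu$ of systems (1) of dimension $r$ converge to $\psi$ uniformly near $s=1$, then $r\ge m+a+b$.

The claim implies (c) as follows. Convergence in $\mathcal H_2$ implies locally uniform convergence in the open right half-plane. So, by a diagonal argument, some $\psi(s+\zeta)$ has a positive distance $d$ from all systems (1) of dimension less than $m+\sigma$. Put $\gamma=d/(\rho+1)$. By Example 1, there is a proportionally damped network $\Sigma$ at distance less than $\gamma$ from $\psi(s+\zeta)$. Then (5) is feasible by (a), while every system (1) of dimension less than $m+\sigma$ has error greater than $d-\gamma=\rho\gamma$.

To prove the claim, we pass to subsequences whenever needed.

*Step 1: normalization.* After a congruence,
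$$\eta_\nu=H_\nu(s^2M_\nu+sD_\nu+K_\nu)^{-1}F_\nu,\qquad M_\nu+D_\nu+K_\nu=I,$$
with positive definite $M_\nu,D_\nu,K_\nu$. These converge to positive semidefinite matrices $M_*,D_*,K_*$. The function $z^{-2}\eta_\nu(1+1/z)$ has the realization
$$A_\nu=\begin{bmatrix}0&I\\-M_\nu&-2M_\nu-D_\nu\end{bmatrix}\to A_*,\qquad B_\nu=\begin{bmatrix}0\\F_\nu\end{bmatrix},\qquad C_\nu=\begin{bmatrix}H_\nu&0\end{bmatrix}.$$
Its Markov parameters $C_\nu A_\nu^iB_\nu$ converge to those of $\Gamma(z)=z^{-2}\psi(1+1/z)$. The matrices $B_\nu$ and $C_\nu$ may be unbounded.

Let $\mathcal V=\{0\}\times\mathbb R^r$, so that $\operatorname{im}B_\nu\subset\mathcal V\subset\ker C_\nu$. The matrix $A_*$ is injective on $\mathcal V$, and $\mathcal V\cap A_*\mathcal V=\{0\}$. Therefore
$$\dim(\mathcal V\cap\mathcal W)\le\tfrac12\dim\mathcal W\quad\text{for every $A_*$-invariant subspace }\mathcal W. \tag{A.3}$$

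Put $\Lambda_j=\{1/(-1\pm\mathrm ij)\}$ for $1\le j\le m$, and let $\Lambda_0$ be the rest of $\mathbb C$. We show that the spectral projector of $A_*$ for each $\Lambda_j$ preserves $\mathcal V$.

Let $j\geq1$ and $(K_*-j^2M_*\pm\mathrm ijD_*)x=0$. Then $x^*D_*x=0$, so $D_*x=0$ and $M_*x=x/(1+j^2)$. The kernel is thus a common eigenspace of the real symmetric matrices $M_*$ and $D_*$. Let $\pi_j$ be the real orthogonal projector onto it. Then $\mathsf{blkdiag}(\pi_j,\pi_j)$ commutes with $A_*$. The spectrum of $A_*$ lies in $\Lambda_j$ on the range of this matrix and avoids $\Lambda_j$ on its kernel. It is therefore the spectral projector, and it preserves $\mathcal V$. The case $j=0$ follows by subtraction from the identity.

*Step 2: a bounded realization.* Define the norms
$$|x|_\nu^2=\sum_{i=0}^{2r-1}|C_\nu A_\nu^ix|^2+\frac{|x|^2}{(1+\|B_\nu\|)^2}.$$
In these norms, $C_\nu$ is uniformly bounded by definition. So is $B_\nu$, by convergence of the Markov parameters, and so is $A_\nu$, by the Cayley–Hamilton theorem.

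Write $|x|_\nu=|T_\nu O_\nu x|$, with orthogonal $O_\nu\to O$ and positive diagonal $T_\nu$ with nonincreasing entries. Changing these entries by bounded factors, we may assume that
$$T_\nu=\mathsf{blkdiag}(t_1I,\dots,t_LI),\qquad t_{l+1}/t_l\to0,$$
with block sizes independent of $\nu$.

In the coordinates $T_\nu O_\nu x$, the realizations converge to a realization $(\tilde A,\tilde B,\tilde C)$ of $\Gamma$. The subspaces $T_\nu O_\nu\mathcal V$ converge to an $r$-dimensional subspace $\tilde{\mathcal V}$ with
$$\operatorname{im}\tilde B\subset\tilde{\mathcal V}\subset\ker\tilde C. \tag{A.4}$$
Put $A'=OA_*O^\top$ and $\mathcal V'=O\mathcal V$. Conjugation by $T_\nu$ multiplies block $(l,l')$ by $t_l/t_{l'}$. Hence $A'$ is block lower triangular, $\tilde A$ is block upper triangular, and their diagonal blocks agree.

*Step 3: rank bounds along a chain.* Fix $1\le l\le L$ and $0\le j\le m$. Split the $l$th coordinate block as $E\oplus E'$, where $E$ is the spectral subspace of the $l$th diagonal block for $\Lambda_0\cup\dots\cup\Lambda_j$, and $E'$ is the complementary spectral subspace. Set
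$$\mathcal U=(\text{blocks before }l)\oplus E,\qquad \mathcal W=E'\oplus(\text{blocks after }l).$$
Then $\mathcal U$ is $\tilde A$-invariant, $\mathcal W$ is $A'$-invariant, and $\mathcal U\oplus\mathcal W=\mathbb R^{2r}$. We show that
$$\dim(\tilde{\mathcal V}\cap\mathcal U)\ge\tfrac12\dim\mathcal U. \tag{A.5}$$

Write $x_{<l}$, $x_{\le l}$ and $x_{E'}$ for the corresponding components of a vector. Let $\mathcal Y=\{x\in\mathcal V':x_{<l}=0\}$, and let $\Pi$ be the spectral projector of $A'$ for $\Lambda_0\cup\dots\cup\Lambda_j$. It is a polynomial in $A'$, and it preserves $\mathcal V'$ by Step 1. Hence it preserves $\mathcal Y$, and
$$(I-\Pi)\mathcal Y\subset\mathcal V'\cap\mathcal W\subset\mathcal Y.$$
Thus $\mathcal V'\cap\mathcal W$ has a complement in $\mathcal Y$ that lies in $\Pi\mathcal Y$. Add to it a complement of $\mathcal Y$ in $\mathcal V'$, and call the sum $\mathcal S$. By (A.3),
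$$\dim\mathcal S=r-\dim(\mathcal V'\cap\mathcal W)\ge\tfrac12\dim\mathcal U.$$

For $x\in\mathcal S$, the condition $x_{<l}=0$ implies $x_{E'}=0$, and $x_{\le l}=0$ implies $x=0$. So there is a constant $c$ with
$$|x_{E'}|\le c|x_{<l}|,\qquad |x|\le c|x_{\le l}|\qquad(x\in\mathcal S).$$
On the subspaces $\mathcal S_\nu=O_\nu O^\top\mathcal S\subset O_\nu\mathcal V$, these inequalities hold up to a uniform error $o(|x|)$. For large $\nu$ and $x\in\mathcal S_\nu$, we therefore have
$$|T_\nu x|\ge t_{l-1}|x_{<l}|,\qquad |T_\nu x|\ge t_l|x|/(2c).$$
The $\mathcal W$-component of $T_\nu x$ has norm at most
$$t_l|x_{E'}|+t_{l+1}|x|\le c\,t_l|x_{<l}|+o(t_l|x|)=o(|T_\nu x|),$$
where terms involving nonexistent blocks are omitted. Any limit of the subspaces $T_\nu\mathcal S_\nu$ thus lies in $\tilde{\mathcal V}\cap\mathcal U$, which proves (A.5).

Combining (A.4) and (A.5) gives
$$\operatorname{rank}(\tilde C|_{\mathcal U})\le\tfrac12\dim\mathcal U,\qquad \operatorname{rank}(\tilde B\bmod\mathcal U)\le r-\tfrac12\dim\mathcal U. \tag{A.6}$$
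Ordered lexicographically by $(l,j)$ and preceded by $\{0\}$, the subspaces $\mathcal U$ form a chain ending in $\mathbb R^{2r}$. On each successive quotient, the spectrum of $\tilde A$ lies in a single set $\Lambda_j$.

*Step 4: counting.* Let $\mathcal R$ be the reachable subspace of $(\tilde A,\tilde B)$, and let $\mathcal X$ be its quotient by its unobservable part. This is the minimal state space of $\Gamma$. It has dimension $2m$, with simple eigenvalues $\Lambda_1\cup\dots\cup\Lambda_m$, so it is a direct sum of $m$ real modal planes.

For $\mathcal U$ in the chain, the image $\bar{\mathcal U}$ of $\mathcal U\cap\mathcal R$ in $\mathcal X$ is invariant. It is therefore a sum of modal planes, whose number we denote by $w(\mathcal U)$. If $\mathcal U\subset\mathcal U'$, then $\bar{\mathcal U}'/\bar{\mathcal U}$ is a subquotient of $\mathcal U'/\mathcal U$. Consequently, $w$ runs from $0$ to $m$ along the chain in steps of at most one, and
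$$\dim\mathcal U'-\dim\mathcal U\ge2\big(w(\mathcal U')-w(\mathcal U)\big). \tag{A.7}$$

Choose $\mathcal U\subset\mathcal U'$ in the chain with $w(\mathcal U)=a$ and $w(\mathcal U')=m-b$. The modal output and input vectors of $\Gamma$ are nonzero multiples of Vandermonde vectors at the distinct points $\pm\mathrm ij$. Since $2a\le q$, the output map has rank $2a$ on $\bar{\mathcal U}$. Since $2b\le p$, the input map has rank $2b$ modulo $\bar{\mathcal U}'$. The corresponding ranks for $\tilde C$ and $\tilde B$ are at least as large. Hence (A.6) and (A.7) give
$$\dim\mathcal U\ge4a,\qquad \dim\mathcal U'-\dim\mathcal U\ge2(m-a-b),\qquad 2r-\dim\mathcal U'\ge4b.$$
Adding these inequalities yields $r\ge m+a+b$. ∎

## References

[1] L. Yu, X. Cheng, J. M. A. Scherpen, J. Xiong. $\mathcal H_2$ model reduction for diffusively coupled second-order networks by convex-optimization. *Automatica*, 2022. arXiv:2104.04321.

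[2] T. Ishizaki, J. Imura. Clustered model reduction of interconnected second-order systems. *Nonlinear Theory and Its Applications, IEICE*, 6, 2015.

[3] X. Cheng, Y. Kawano, J. M. A. Scherpen. Reduction of second-order network systems with structure preservation. *IEEE Trans. Automat. Control*, 62, 2017.

[4] N. Leiter, D. Zelazo. Interface-preserving $\mathcal H_\infty$ model reduction of network systems. arXiv:2611.12583, 2026.

[5] I. Dorschky, T. Reis, M. Voigt. Balanced truncation model reduction for symmetric second order systems – a passivity-based approach. arXiv:2006.09170, 2020.

[6] K. Sato. Riemannian optimal model reduction of linear second-order systems. *IEEE Control Systems Letters*, 1, 2017.

[7] P. Schwerdtner, M. Voigt. SOBMOR: Structured optimization-based model order reduction. arXiv:2011.07567, 2020.

[8] P. Mlinarić, P. Benner, S. Gugercin. Interpolatory $\mathcal H_2$-optimality conditions for structured linear time-invariant systems. arXiv:2310.10618, 2023.

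[9] D. G. Meyer, S. Srinivasan. Balancing and model reduction for second-order form linear systems. *IEEE Trans. Automat. Control*, 41, 1996.

[10] Y. Chahlaoui, P. Van Dooren. First/second order transformation system. Tentative proof. MIMS EPrint 2008.77.

[11] W. Chen, P. E. Dupont. Realization of mechanical systems from second-order models. *J. Acoust. Soc. Am.*, 118:762–773, 2005.

[12] K. Hassani Monfared, P. Lancaster. Inverse spectral problems for linked vibrating systems and structured matrix polynomials. arXiv:1710.11203, 2017.

[13] R. E. Skelton, T. Iwasaki, K. M. Grigoriadis. *A Unified Algebraic Approach to Linear Control Design*. Taylor & Francis, 1998.

[14] P. Gahinet, P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *Int. J. Robust Nonlinear Control*, 4, 1994.

[15] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 39, 1984.

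[16] L. Baratchart, F. Seyfert. An $L^p$ analog to AAK theory for $p\ge2$. *J. Funct. Anal.*, 191, 2002.

[17] L. Baratchart, S. Chevillard, T. Qian. Minimax principle and lower bounds in $H^2$-rational approximation. arXiv:1501.01161, 2015.

[18] A. Ostrowski, H. Schneider. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.*, 4, 1962.

[19] F. Alizadeh. Interior point methods in semidefinite programming with applications to combinatorial optimization. *SIAM J. Optim.*, 5, 1995.
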